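\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\T{\mathbb{T}}
\def\Xc{\mathcal{X}}\def\Vc{\mathcal{V}}\def\Ec{\mathcal{E}}\def\Dc{\mathcal{D}}
\def\eps{\varepsilon}\def\la{\langle}\def\ra{\rangle}
\def\ep{\hbox{ }\hfill$\Box$\medskip}
\def\pf{\noindent{\bf Proof. }}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Optimal switching of commuting reversible diffusions with random terminal time: an exact identity and the two-thirds law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider optimal switching up to an independent exponential time, when the mode controls the volatility of a multi-dimensional, possibly degenerate diffusion. The generators of the modes are assumed to commute, to lie on a segment (which is automatic for two modes), and to be reversible for a common probability measure, from which the state is started. The rewards are bounded and continuous, satisfy a spectral integrability condition, and carry a subsidy $\lambda$. Without switching costs, we compute the integral over $\lambda$ of the value of the option to switch, explicitly in terms of the uncontrolled diffusions. We then show that switching costs of size $c$ cause a loss $O(c^{2/3})$. This holds after integration in $\lambda$ for rewards of finite energy, and for almost every $\lambda$ when the generators applied to the rewards are bounded. For nondegenerate Brownian modes on a torus, the integrated bound covers all Lipschitz rewards and its exponent is sharp, whereas the worst case at a fixed subsidy is $c^{1/3}$. No regularity of the switching boundary is used.
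\end{abstract}

{\bf Key Words.} Optimal switching; Controlled volatility; Random terminal time; Small switching costs; Reversible diffusions; Index.

\medskip
{\bf AMS Subject Classifications.} 93E20, 60J60, 49L20

\section{Introduction}
This paper concerns the optimal switching problem in which each mode $i\in\Lambda:=\{1,\dots,d\}$, $d\ge2$, has its own forward equation
\begin{equation}\label{SDE}
X_i(t)=x+\int_0^tb(X_i(r),i)\,dr+\int_0^t\sigma(X_i(r),i)\,dW_r .
\end{equation}
A strategy $\alpha$ is given by stopping times $0=\tau_0\le\tau_1\le\cdots$ of the Brownian filtration, tending to infinity, and by $\mathcal F_{\tau_k}$-measurable modes $\zeta_k$. We put $\alpha_t=\zeta_k$ on $[\tau_k,\tau_{k+1})$. The state $X^\alpha$ solves \eqref{SDE} with $\alpha_r$ in place of $i$, and the profit is
\[
J(x,\alpha)=\E\Big[\int_0^\tau\big(l_{\alpha_r}(X^\alpha(r))+\lambda\theta_{\alpha_r}\big)dr-\sum_{k\ge1:\ \tau_k<\tau}C_{\zeta_{k-1},\zeta_k}\Big].
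\]
Here $\tau$ is an independent exponential time of mean one and $0\le C_{i,j}\le c$. The number $\theta_i\in[0,1]$ is the intensity of mode $i$, and $\lambda\in\R$ is a subsidy per unit of intensity. A terminal reward $g(X^\alpha(\tau))$ is included by adding $g$ to each $l_i$.

When the volatility is the same in all modes, such problems are solved by the obliquely reflected BSDEs of Hu and Tang \cite{HT} and Hamad\`ene and Zhang \cite{HZ}. Aazizi and Fakhouri \cite{AF} proposed to treat mode-dependent volatility and an unbounded horizon by a system of this kind, built on the $d$ uncontrolled processes \eqref{SDE}. Their obstacle for mode $i$ is evaluated along $X_j$, so the system describes projects which run in parallel, and in general its value is not that of a single switched state. For example, with volatilities $\pm1$ and equal rewards, switching the state is useless while switching between the projects need not be. Representations for controlled volatility were given later by Elie and Kharroubi \cite{EK} and by Fuhrman and Morlais \cite{FM}. They are not explicit, and two questions remain: $i)$ What can be computed from the uncontrolled processes alone? $ii)$ How much value do the switching costs destroy?

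On the second question, Evans and Friedman \cite{EF} proved convergence to the Bellman equation as $c\to0$, and Barles and Jakobsen \cite{BJ} obtained the uniform bound $O(c^{1/3})$ for general Lipschitz data. One-dimensional expansions such as that of Dixit \cite{D} give a band of inaction of width $c^{1/3}$, hence a much smaller loss $c^{2/3}$. Such expansions require a smooth switching boundary. With controlled volatility in several dimensions, the regularity of this boundary is only partly understood, even for two constant covariance matrices \cite{AM,CDS}.

We answer both questions for modes whose generators commute, are reversible for a probability measure $\mu$, and depend affinely on $\theta_i$. Let $\Vc^C(\lambda)$ be the value for the initial law $\mu$, and let $\Vc(\lambda)$ be the value without costs. Write $A$ and $B$ for the identity minus the generators of modes $1$ and $d$. For bounded continuous rewards satisfying the integrability condition (H4), we prove that
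\[
\int_\R\Big[\Vc(\lambda)-\int\max_i(l_i+\lambda\theta_i)\,d\mu\Big]d\lambda
=\frac12\la l_1,(BA^{-1}-I)l_1\ra+\frac12\la l_d,(AB^{-1}-I)l_d\ra .
\]
The left side comes from a fully nonlinear equation, while the right side involves only two uncontrolled diffusions. We then prove that
\[
\int_\R(\Vc-\Vc^C)\,d\lambda=O(c^{2/3}),\qquad\text{and}\qquad \Vc(\lambda)-\Vc^C(\lambda)=O(c^{2/3})\ \text{ for a.e. }\lambda .
\]
The first bound holds for rewards of finite energy, and the second when $Al_i$ and $Bl_i$ are bounded. We do not treat non-commuting or non-reversible modes, nor a deterministic horizon.

The new point is that, under these assumptions, the derivative with respect to $\lambda$ of the function which selects the optimal mode is the optimal occupation density. The other ingredients are known. The variational structure of the Bellman equation with two operators is due to Brezis and Evans \cite{BE}, and its reduction by commutation to a two-phase equation is used in \cite{AM,CDS}. Varying a subsidy is Whittle's idea \cite{W}. The smoothing of supersolutions comes from Krylov \cite{K00} and \cite{BJ}, and Lemma \ref{flux} is an estimate in the style of Lewy and Stampacchia \cite{LS}.

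The plan is as follows. Section 2 contains the assumptions and examples. In Section 3 we prove the identity by approximating the generators, and in Section 4 we bound the loss due to the costs. The last section treats Brownian modes, for which we show that the exponent is sharp and construct an index.

\medskip
{\bf Notations.} The state space $\Xc$ is $\R^n$ or $\T^n=(\R/2\pi\mathbb Z)^n$. We write $\mu(\varphi)=\int\varphi\,d\mu$, and $\la\cdot,\cdot\ra$, $\|\cdot\|_p$ refer to $\mu$. Put $\ell_i=l_i+\lambda\theta_i$. Let $V_i^C(x)$ be the supremum of $J(x,\alpha)$ over strategies with $\zeta_0=i$, let $V^C=\max_iV_i^C$, and let $V$ be this function when $C=0$. Thus $\Vc^C=\mu(V^C)\le\Vc=\mu(V)$, and both are convex and $1$-Lipschitz in $\lambda$. Unless otherwise stated, $K$ denotes a constant depending only on $\theta_1,\dots,\theta_d$.

\section{Preliminaries}
Let $P^i_t$ be the transition semigroup of \eqref{SDE}. The following assumptions hold throughout.

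\medskip\noindent
{\bf (H1)} $b(\cdot,i)$ and $\sigma(\cdot,i)$ are Lipschitz, and the $l_i$ are bounded and continuous.

\medskip\noindent
{\bf (H2)} $P^1$ and $P^d$ commute and are symmetric in $L^2(\mu)$, for a probability measure $\mu$.

\medskip\noindent
{\bf (H3)} $0=\theta_1<\dots<\theta_d=1$ and $P^i_t=P^1_{(1-\theta_i)t}P^d_{\theta_it}$.

\medskip\noindent
Write $P_t^1=e^{-tL}$, $P_t^d=e^{-tL'}$, $A=I+L$, $B=I+L'$ and $A_i=(1-\theta_i)A+\theta_iB$. Let $\Dc$ be the intersection of the domains of $A$ and $B$, and let $\Pi(da,da')$ be their joint spectral resolution on $[1,\infty)^2$. We define
\[
\nu(da,da')=\max\Big(\frac a{a'},\frac{a'}a\Big)\sum_i\la\Pi(da,da')l_i,l_i\ra,\qquad
\Ec_\beta=\int(a+a'-2)^\beta d\nu\quad(0<\beta\le1),
\]
and we call $\Ec_1$ the energy.

\medskip\noindent
{\bf (H4)} The measure $\nu$ is finite.

\medskip\noindent
Expressions such as $\la l_1,BA^{-1}l_1\ra$ are understood as spectral integrals. By (H4),
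\begin{equation}\label{omega}
\omega(\rho):=\int\min\{1,\rho(a+a'-2)\}\,d\nu\ \longrightarrow0\quad(\rho\to0),\qquad\omega(\rho)\le\rho^\beta\Ec_\beta .
\end{equation}

\begin{Remark}\label{ex}
For $d=2$, (H3) only fixes $\theta_1=0$ and $\theta_2=1$. Hypotheses (H2)--(H3) hold in the following cases.

(a) Brownian motions on $\T^n$ with covariances $(1-\theta_i)\Gamma+\theta_i\Gamma'$, where $\Gamma,\Gamma'\ge0$ are arbitrary and $\mu$ is uniform. The two matrices need not commute. If they are positive definite, (H4) is automatic and $\Ec_\beta<\infty$ means that $l_i\in H^\beta(\T^n)$ for all $i$.

(b) The coordinates of the state are independent scalar diffusions with Lipschitz coefficients, nonvanishing volatility and finite speed measure. Mode $i$ runs each coordinate at a nonnegative speed which is affine in $\theta_i$. The rewards may depend jointly on all coordinates. This includes running one of two diffusions while the other is frozen, as in \cite{MSV}.
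\end{Remark}

We need only the elementary half of dynamic programming. Call $U\in L^\infty(\mu)$ an \emph{$i$-supersolution} if $\la U,A_i\varphi\ra\ge\la\ell_i,\varphi\ra$ for all $0\le\varphi\in\Dc$.

\begin{Lemma}\label{dpp}
(i) $V_i^C$ is an $i$-supersolution, and $|V_i^C-V_j^C|\le c$.

(ii) If $U$ is an $i$-supersolution for every $i$, then $U\ge V$ $\mu$-a.e.
\end{Lemma}
\pf Round the switching times of a strategy up to the grid $2^{-N}\mathbb N$. The expected cost does not increase, and by (H1) the expected reward converges. Hence $V_i^C$ is the increasing limit of the values of discounted discrete-time problems. Their Bellman equations give in the limit, for $U=V_i^C$ and dyadic $t$,
\begin{equation}\label{exc}
U\ge\int_0^te^{-r}P_r^i\ell_i\,dr+e^{-t}P_t^iU .
\end{equation}
Test against $\varphi$, divide by $t$ and let $t\to0$. This proves (i), the second claim being due to the possibility of an immediate switch.

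Conversely, the test functions $\int_0^te^{-r}P^i_r\psi\,dr$, with $0\le\psi\in\Dc$, show that an $i$-supersolution satisfies \eqref{exc} a.e. In (ii), $U$ therefore dominates the fixed point of each discrete Bellman operator, which is a monotone contraction of $L^\infty(\mu)$.\ep

\section{The exact identity}
For $h>0$ we introduce the bounded operators
\[
L^h=\frac{I-P_h^1}h,\quad L'^h=\frac{I-P_h^d}h,\quad A^h=I+L^h,\quad B^h=I+L'^h,\quad A_i^h=(1-\theta_i)A^h+\theta_iB^h,
\]
and the approximating equation
\begin{equation}\label{bell}
\min_if_i=0,\qquad f_i:=A_i^hv-\ell_i .
\end{equation}
It reads $(1+h)v=\max_i\{h\ell_i+(1-\theta_i)P_h^1v+\theta_iP_h^dv\}$. By contraction it has a unique bounded Borel solution $v=v^h_\lambda$, which is $1$-Lipschitz in $\lambda$ and bounded by $\max_i\sup|\ell_i|$. Put $\Vc_h(\lambda)=\mu(v^h_\lambda)$.

Define $H(x,p)=\max_i(l_i(x)+\theta_ip)$ and
\[
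s_k=\min_{j>k}\max_{i\le k}\frac{l_i-l_j}{\theta_j-\theta_i}\quad(1\le k<d),\qquad s_0=-\infty,\quad s_d=+\infty .
\]
The number $s_k$ is the unique $p$ at which the maxima over $i\le k$ and over $i>k$ coincide. So the $s_k$ are nondecreasing in $k$, and mode $i$ attains the maximum when $s_{i-1}<p<s_i$. We set
\[
p_\lambda=\lambda+(A^h-B^h)v^h_\lambda .
\]
Then $f_i=A^hv-l_i-\theta_ip_\lambda$. Omitting $x$, equation \eqref{bell} gives
\begin{equation}\label{H}
A^hv=H(p_\lambda),\qquad B^hv=H(p_\lambda)-p_\lambda+\lambda,\qquad f_i=H(p_\lambda)-l_i-\theta_ip_\lambda .
\end{equation}
If $p<s_k$ and $j>k$, then $H(p)\ge H(s_k)-\theta_k(s_k-p)$ and $l_j+\theta_jp\le H(s_k)-\theta_{k+1}(s_k-p)$. Hence
\begin{equation}\label{gap}
f_j\ge(\theta_{k+1}-\theta_k)(p_\lambda-s_k)^-,\qquad j>k .
\end{equation}

\subsection{Occupation densities}
\begin{Lemma}\label{dual}
For $\mu$-a.e. $x$, the map $\lambda\mapsto p_\lambda(x)$ is increasing and bi-Lipschitz. For a.e. $\lambda$, the bounded nonnegative functions $m_i=\partial_\lambda p_\lambda\,\mathbf 1_{\{s_{i-1}<p_\lambda<s_i\}}$ satisfy
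\begin{equation}\label{occ}
\sum_iA_i^hm_i=1,\qquad m_if_i=0,\qquad\Vc_h=\sum_i\la m_i,\ell_i\ra,\qquad\Vc_h'=\sum_i\theta_i\mu(m_i).
\end{equation}
In particular $\sum_i\mu(m_i)=1$.
\end{Lemma}
\pf We start with a comparison principle. If $z$ is bounded and $\vartheta$ is a function with values in $[0,1]$, then
\begin{equation}\label{comp}
y:=A^h[(1-\vartheta)z]+B^h[\vartheta z]\ge0\quad\Longrightarrow\quad z\ge\frac h{1+h}\,y .
\end{equation}
Indeed $(1+h)z=hy+Tz$, where $Tz=P_h^1((1-\vartheta)z)+P_h^d(\vartheta z)$. The operator $T$ is a positive contraction of $L^1(\mu)$, and the Neumann series gives \eqref{comp}.

Since $A^h$ and $B^h$ commute, the first two relations of \eqref{H} yield
\begin{equation}\label{two}
A^h[p_\lambda-H(p_\lambda)]+B^h[H(p_\lambda)]=\lambda .
\end{equation}
The slopes of $H$ lie in $[0,1]$. Subtracting two such equations and using \eqref{comp}, we get $p_{\lambda'}-p_\lambda\ge h(\lambda'-\lambda)/(1+h)$ for $\lambda'>\lambda$. This holds a.e. for all rational pairs, hence for all pairs because $p_\lambda$ is Lipschitz in $\lambda$.

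In particular $p_\lambda(x)=s_k(x)$ for only one $\lambda$. We may thus differentiate \eqref{two} for a.e. $\lambda$, which gives the first relation of \eqref{occ}. The second follows from \eqref{H}. By symmetry, $\mu(v)=\sum_i\la m_i,A_i^hv\ra=\sum_i\la m_i,\ell_i\ra$. The last relation is the derivative of $\mu(v)=\mu(A^hv)=\mu(H(p_\lambda))$.\ep

For bounded $\varphi=(\varphi_1,\dots,\varphi_d)$ we put
\[
Q_h(\varphi)=\la(B^h(A^h)^{-1}-I)l_1,\varphi_1\ra+\la(A^h(B^h)^{-1}-I)l_d,\varphi_d\ra .
\]

\begin{Lemma}\label{sum}
For $M$ large enough, depending on $h$,
\begin{equation}\label{lin}
\int_{-M}^M\sum_i\la m_i,\varphi_i\ra\,d\lambda=M\mu(\varphi_1+\varphi_d)+\sum_{k=1}^{d-1}\la s_k,\varphi_k-\varphi_{k+1}\ra+Q_h(\varphi).
\end{equation}
Moreover,
\begin{equation}\label{idh}
\int_\R\big[\Vc_h(\lambda)-\mu(H(\lambda))\big]d\lambda=\tfrac12Q_h(l).
\end{equation}
\end{Lemma}
\pf Let $u_1^h=(A^h)^{-1}l_1$ and $u_d^h=(B^h)^{-1}l_d$. Then
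\begin{equation}\label{ends}
\begin{aligned}
A_i^hu_1^h-\ell_i&=l_1-l_i+\theta_i\big((B^h-A^h)u_1^h-\lambda\big),\\
A_i^h(u_d^h+\lambda)-\ell_i&=l_d-l_i+(1-\theta_i)\big((A^h-B^h)u_d^h+\lambda\big).
\end{aligned}
\end{equation}
So, for large $M$, we have $v=u_1^h$ when $\lambda\le-M$ and $v=u_d^h+\lambda$ when $\lambda\ge M$. Hence
\[
p_{-M}=-M+(A^h-B^h)u_1^h\le s_1,\qquad p_M=M+(A^h-B^h)u_d^h\ge s_{d-1}.
\]
The integral of $m_i$ over $[-M,M]$ is $s_1-p_{-M}$ for $i=1$, is $p_M-s_{d-1}$ for $i=d$, and is $s_i-s_{i-1}$ otherwise. This gives \eqref{lin}.

By \eqref{occ}, $\Vc_h-\lambda\Vc_h'=\sum_i\la m_i,l_i\ra$. An integration by parts and \eqref{lin} give
\[
2\int_{-M}^M\Vc_h\,d\lambda=M^2+2M\mu(l_1+l_d)+\sum_k\la s_k,l_k-l_{k+1}\ra+Q_h(l).
\]
The same computation applies with $I$ in place of $A^h$ and $B^h$. In that case $v=H(\lambda)$, $p_\lambda=\lambda$, and the last term is absent. Subtraction gives \eqref{idh}.\ep

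\subsection{A priori estimation}
For $0<\rho\le1$ we use the resolvents $R=(I+\rho L)^{-1}$ and $R'=(I+\rho L')^{-1}$, and the symmetric Markov kernels
\[
S=R^2R'^2,\qquad\bar S=\tfrac13\big(S+RR'^2+R^2R'\big).
\]
They commute with all the operators above. From $\rho LR=I-R$ and $\rho L'R'=I-R'$ we obtain
\begin{equation}\label{S}
|A_iS\varphi|\le\frac3\rho\,\bar S\varphi\quad(\varphi\ge0),\qquad\|(A_i-A_i^h)S\varphi\|_1\le\frac{2h}{\rho^2}\|\varphi\|_1 .
\end{equation}
The second bound uses $L-L^h=h^{-1}\int_0^h(h-r)P_r^1L^2\,dr$ and $\rho^2L^2R^2=(I-R)^2$.

The next lemma shows that, on average over $\lambda$, the smoothed densities are nearly optimal and have little overlap.

\begin{Lemma}\label{apriori}
Let $G=S$ or $G=\bar S^2$, and let $n_i=\bar Sm_i$. Then, for all $h>0$ and $1\le k<d$,
\begin{gather}
\sum_i\la Gm_i,\ell_i\ra=\Vc_h-\sum_i\la Gm_i,f_i\ra,\qquad\int_\R\sum_i\la Gm_i,f_i\ra\,d\lambda\le K\omega(\rho),\label{regret}\\
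\int_\R\mu\Big(\min\Big\{\sum_{i\le k}n_i,\sum_{i>k}n_i\Big\}\Big)d\lambda\le K\sqrt{\omega(\rho)} .\label{overlap}
\end{gather}
\end{Lemma}
\pf {\bf Step 1.} We have $\sum_i\la Gm_i,A_i^hv\ra=\la G1,v\ra=\Vc_h$, which is the first relation. Together with \eqref{occ} it gives
\[
\sum_i\la Gm_i,f_i\ra=\sum_i\la m_i,(I-G)l_i\ra .
\]
The functions $(I-G)l_i$ have mean zero. By \eqref{lin}, the integral in \eqref{regret} equals
\[
\sum_k\la s_k,(I-G)(l_k-l_{k+1})\ra+Q_h((I-G)l).
\]
Now $2\la\varphi,(I-G)\psi\ra=\iint(\varphi(x)-\varphi(y))(\psi(x)-\psi(y))G(x,dy)\mu(dx)$, and $s_k$ is a Lipschitz function of $(l_1,\dots,l_d)$. So the sum over $k$ is at most $K\sum_i\la l_i,(I-G)l_i\ra$.

The spectral symbol of $A^h$ is $a_h=1+(1-e^{-h(a-1)})/h$. On $[1,\infty)$ it increases with $a$, while $a_h/a$ decreases. Hence $a_h/a_h'$ and $a_h'/a_h$ are at most $\max(a/a',a'/a)$. The symbol of $I-G$ lies between $0$ and $\min\{1,4\rho(a+a'-2)\}$. This proves \eqref{regret}.

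\smallskip\noindent
{\bf Step 2.} For a.e. $x$, consider $\phi(\lambda)=\bar S[(p_\lambda-s_k)^+](x)$ and $\psi(\lambda)=\bar S[(p_\lambda-s_k)^-](x)$. The first increases from $0$ to $\infty$, with $\phi'=\sum_{i>k}n_i$. The second decreases from $\infty$ to $0$, with $-\psi'=\sum_{i\le k}n_i$. At some $\lambda_0$ they take a common value $z(x)$. Splitting the integrals at $\lambda_0$, we find
\[
\int_\R\min(\phi',-\psi')\,d\lambda\le2z(x),\qquad\int_\R\psi\phi'\,d\lambda\ge z(x)^2 .
\]
By the symmetry of $\bar S$, \eqref{gap} and Step 1,
\[
\mu(z^2)\le\int_\R\sum_{j>k}\la\bar S^2m_j,(p_\lambda-s_k)^-\ra\,d\lambda\le K\omega(\rho).
\]
Since $\mu(z)^2\le\mu(z^2)$, we obtain \eqref{overlap}.\ep

\begin{Lemma}\label{main}
For every $M>0$ and $0<\rho\le1$,
\[
\limsup_{h\to0}\int_{-M}^M(\Vc_h-\Vc^C)^+d\lambda\le K\Big(\omega(\rho)+\frac c\rho\sqrt{\omega(\rho)}\Big).
\]
\end{Lemma}
\pf Put $e_i=A_iSm_i$. Lemma \ref{dpp}(i), with the test functions $Sm_i$, and \eqref{regret} give
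\[
\Vc_h-\sum_i\la Sm_i,f_i\ra\le\sum_i\la V_i^C,e_i\ra .
\]
At each point let $j$ be a median of the weights $n_1,\dots,n_d$, so that $\sum_{i<j}n_i\le\sum_{i\ge j}n_i$ and $\sum_{i>j}n_i\le\sum_{i\le j}n_i$. Using $|V_i^C-V_j^C|\le c$ and then \eqref{S}, we get
\begin{align*}
\sum_iV_i^Ce_i&\le V_j^C\sum_ie_i+c\sum_{i\ne j}|e_i|\\
&\le V^C+|V_j^C|\,\Big|\sum_ie_i-1\Big|+\frac{3c}\rho\sum_{k=1}^{d-1}\min\Big\{\sum_{i\le k}n_i,\sum_{i>k}n_i\Big\}.
\end{align*}
By \eqref{occ} and \eqref{S}, $\|\sum_ie_i-1\|_1\le2h/\rho^2$. The $V_j^C$ are uniformly bounded for $|\lambda|\le M$. We integrate in $x$ and $\lambda$ and apply Lemma \ref{apriori}.\ep

\subsection{Convergence of the approximating values}
\begin{Lemma}\label{conv}
As $h\to0$, $\Vc_h\to\Vc$ locally uniformly, and $v^h_\lambda\to V$ weakly in $L^2(\mu)$ for each $\lambda$.
\end{Lemma}
\pf Since $A_i^h\varphi\to A_i\varphi$ for $\varphi\in\Dc$, every weak limit point of $v^h_\lambda$ is an $i$-supersolution for all $i$. By Lemma \ref{dpp}(ii) it dominates $V$, so $\liminf\Vc_h\ge\Vc$. Lemma \ref{main} with $c=0$ and $\rho\to0$ shows that $(\Vc_h-\Vc)^+\to0$ in $L^1_{\rm loc}$. As these functions are equi-Lipschitz, the first claim follows. A weak limit point then dominates $V$ and has the same mean, so it equals $V$.\ep

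Let $u_1=A^{-1}l_1$ and $u_d=B^{-1}l_d$. These are the expected rewards $\E\int_0^\tau l_i(X_i(r))\,dr$, $i=1,d$, of the uncontrolled processes. We put
\begin{gather*}
\delta=u_d-u_1-\mu(u_d-u_1),\qquad F(\lambda)=\Vc(\lambda)-\max\{\mu(l_1),\mu(l_d)+\lambda\},\\
\Psi(y)=\int_\R\Big[\max_i\big(y_i-(1-\theta_i)y_1-\theta_iy_d+\lambda\theta_i\big)-\lambda^+\Big]d\lambda,\qquad y\in\R^d .
\end{gather*}
Thus $F\ge0$ is the value of the option to switch, relative to the better of the two extreme modes. The function $\Psi$ is convex, and it vanishes when $d=2$.

\begin{Theorem}\label{identity}
Under (H1)--(H4),
\begin{equation}\label{id1}
\int_\R\big[\Vc(\lambda)-\mu(H(\lambda))\big]d\lambda=\tfrac12\la l_1,(BA^{-1}-I)l_1\ra+\tfrac12\la l_d,(AB^{-1}-I)l_d\ra ,
\end{equation}
and the integral converges absolutely. Equivalently,
\begin{equation}\label{id2}
\int_\R F(\lambda)\,d\lambda=\tfrac12\big\|(AB)^{1/2}\delta\big\|_2^2+\mu(\Psi(l)).
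\end{equation}
\end{Theorem}
\pf By the bound on $a_h/a_h'$ in Lemma \ref{apriori} and dominated convergence, $\frac12Q_h(l)$ tends to the right side of \eqref{id1}.

Define $F_h$ as $F$, with $\Vc_h$ in place of $\Vc$. Integrating $f_i\ge0$ shows that $F_h\ge0$. The function $F_h$ differs from the integrand of \eqref{idh} by a continuous function of compact support which does not depend on $h$. In view of Lemma \ref{conv}, it suffices to bound the tails of $F_h$ uniformly in $h$.

Since $L^h=h^{-1}\int_0^hP_r^1L\,dr$, the operator $(A^h-B^h)S$ has norm at most $4/\rho$ on $L^\infty(\mu)$. Apply $S$ to \eqref{ends}. There is $M_\rho$, independent of $h$, such that $A_i^hSu_1^h\ge S\ell_i$ for all $i$ when $\lambda\le-M_\rho$. For these $\lambda$,
\[
\Vc_h-\sum_i\la Sm_i,f_i\ra=\sum_i\la m_i,S\ell_i\ra\le\sum_i\la m_i,A_i^hSu_1^h\ra=\mu(l_1).
\]
In the same way, the left side is at most $\mu(l_d)+\lambda$ when $\lambda\ge M_\rho$. By \eqref{regret},
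\[
\int_{|\lambda|\ge M_\rho}F_h\,d\lambda\le K\omega(\rho),
\]
and \eqref{id1} follows from \eqref{omega}. Finally,
\[
\int_\R\big[\mu(H(\lambda))-\max\{\mu(l_1),\mu(l_d)+\lambda\}\big]d\lambda=\mu(\Psi(l))+\tfrac12{\rm Var}_\mu(l_d-l_1),
\]
as one sees by inserting $\mu(\max\{l_1,l_d+\lambda\})$. Adding this to \eqref{id1} gives \eqref{id2}.\ep

\section{The two-thirds law}
\begin{Theorem}\label{integrated}
Assume (H1)--(H4) and $\Ec_\beta<\infty$ for some $0<\beta\le1$. For all costs with $0\le C_{i,j}\le c$,
\[
\int_\R\big(\Vc(\lambda)-\Vc^C(\lambda)\big)d\lambda\le K\Big(c^{\frac{2\beta}{2+\beta}}\,\Ec_\beta^{\frac2{2+\beta}}+c\,\Ec_\beta^{1/2}\Big).
\]
In particular, the integrated loss is $O(c^{2/3})$ as $c\to0$ for rewards of finite energy.
\end{Theorem}
\pf By Lemmas \ref{main} and \ref{conv} and by \eqref{omega}, the integral is at most
\[
K\big(\rho^\beta\Ec_\beta+c\rho^{\beta/2-1}\Ec_\beta^{1/2}\big),\qquad 0<\rho\le1 .
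\]
We may assume $c,\Ec_\beta>0$, and we take $\rho=\min\{1,(c^2/\Ec_\beta)^{1/(2+\beta)}\}$.\ep

\begin{Remark}
Suppose that all costs equal $c$ and that $\Ec_1<\infty$. Then $\sum_{k\ge1}k^{-2}2^{2k/3}(V-V^{C})|_{c=2^{-k}}$ is integrable in $(x,\lambda)$. Since the loss is monotone in $c$, we have $V(x)-V^C(x)=O(c^{2/3}\log^2c)$ for $\mu\otimes d\lambda$-a.e. initial state and subsidy.
\end{Remark}

To obtain the exact exponent at a given subsidy, we impose a stronger assumption.

\medskip\noindent
{\bf (H5)} For each $i$, $l_i\in\Dc$ and $Al_i,Bl_i\in L^\infty(\mu)$.

\medskip\noindent
It implies (H4), and it holds for $C^2$ rewards in Remark \ref{ex}(a), even with degenerate matrices. In the rest of this section $K$ may also depend on the $L^\infty$ norms of $l_i$, $Al_i$ and $Bl_i$. We consider the following primitives of the $m_i$ with respect to $\lambda$:
\[
q_1^\lambda=-(p_\lambda-s_1)^-,\qquad q_i^\lambda=(p_\lambda-s_{i-1})^+-(p_\lambda-s_i)^+\quad(2\le i\le d).
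\]

\begin{Lemma}\label{flux}
Under (H5), $\|A_i^hq_i^\lambda\|_1\le K(1+|\lambda|)$ for all $i$, $\lambda$ and $h$.
\end{Lemma}
\pf For bounded $\varphi$, the function $L^h|\varphi|$ is at most $|L^h\varphi|$ and has mean zero. So $\|L^h|\varphi|\|_1\le2\|L^h\varphi\|_1$, and likewise for $L'^h$. The $s_k$ are formed from the $l_i$ by linear combinations, maxima and minima, and $\|L^hl_i\|_1\le\|Ll_i\|_1$. Hence $\|A_i^hs_k\|_1\le K$ for $1\le k<d$. Next,
\begin{equation}\label{total}
\Sigma_0:=\sum_iA_i^hq_i^\lambda=\lambda+(A^h-B^h)l_1-A^hs_1 .
\end{equation}
Indeed, this is true for very negative $\lambda$, and both sides have derivative $1$ by \eqref{occ}.

Let $\Sigma_k=\sum_{i>k}A_i^hq_i^\lambda$ for $1\le k<d$. If $\varphi\ge0$, then $A_i^h\varphi\le0$ on $\{\varphi=0\}$. On $\{p_\lambda\le s_k\}$ the nonnegative functions $q^\lambda_i$, $i>k$, vanish, so $\Sigma_k\le0$ there. On $\{p_\lambda>s_k\}$ the nonnegative functions $-q^\lambda_1$ and $s_i-s_{i-1}-q^\lambda_i$, $2\le i\le k$, vanish. So on this set
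\[
\Sigma_k=\Sigma_0-\sum_{i\le k}A_i^hq^\lambda_i\le\Sigma_0-\sum_{i=2}^kA_i^h(s_i-s_{i-1}).
\]
Thus $\|\Sigma_k^+\|_1\le K(1+|\lambda|)$. As $\mu(\Sigma_k)=\sum_{i>k}\mu(q^\lambda_i)\ge0$, we have $\|\Sigma_k\|_1\le2\|\Sigma_k^+\|_1$. We conclude by writing $A_i^hq_i^\lambda=\Sigma_{i-1}-\Sigma_i$, with $\Sigma_d=0$.\ep

\begin{Theorem}\label{ae}
Assume (H1)--(H3) and (H5). For all $\lambda\in\R$, $0<\eta\le1$ and costs with $0\le C_{i,j}\le c$,
\begin{equation}\label{second}
\Vc(\lambda)-\Vc^C(\lambda)\le\Vc(\lambda+2\eta)-2\Vc(\lambda+\eta)+\Vc(\lambda)+K(1+|\lambda|)\frac c\eta .
\end{equation}
Consequently $\Vc(\lambda)-\Vc^C(\lambda)=O(c^{2/3})$ as $c\to0$ at every $\lambda$ where the convex function $\Vc$ has a second-order expansion, and so for a.e. $\lambda$.
\end{Theorem}
\pf We average the occupation densities over the subsidy, putting $\bar m_i=(q_i^{\lambda+2\eta}-q_i^\lambda)/(2\eta)\ge0$. By \eqref{total} and Lemma \ref{flux},
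\[
\sum_iA_i^h\bar m_i=1,\qquad\sum_i\|A_i^h\bar m_i\|_1\le K(1+|\lambda|)/\eta .
\]
Under (H5), $\|(I-S)l_i\|_\infty\le K\rho$. We apply Lemma \ref{dpp}(i) at the subsidy $\lambda$, with the test functions $S\bar m_i$. By \eqref{S} and $|SV_i^C-SV_1^C|\le c$,
\begin{align*}
\sum_i\la\bar m_i,\ell_i\ra-K\rho&\le\sum_i\la SV_i^C,A_i^h\bar m_i\ra+O(h/\rho^2)\\
&\le\Vc^C(\lambda)+K(1+|\lambda|)\frac c\eta+O(h/\rho^2).
\end{align*}
On the other hand, \eqref{occ} gives
\[
\sum_i\la\bar m_i,\ell_i\ra=\frac1{2\eta}\int_\lambda^{\lambda+2\eta}\big[\Vc_h(\xi)-(\xi-\lambda)\Vc_h'(\xi)\big]d\xi=\frac1\eta\int_\lambda^{\lambda+2\eta}\Vc_h\,d\xi-\Vc_h(\lambda+2\eta).
\]
By Lemma \ref{conv} and the convexity of $\Vc$, the limit of this quantity as $h\to0$ is at least $2\Vc(\lambda+\eta)-\Vc(\lambda+2\eta)$. Letting $h\to0$ and then $\rho\to0$ gives \eqref{second}. For the last claim we take $\eta=c^{1/3}$.\ep

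\section{Application to switching between Brownian volatilities}
We now take the setting of Remark \ref{ex}(a), with $\Gamma$ and $\Gamma'$ positive definite. Constants may depend on these matrices. For $k\in\mathbb Z^n$, let $a_k=1+\frac12k\cdot\Gamma k$ and $a_k'=1+\frac12k\cdot\Gamma'k$. For instance, if the only reward is a continuous terminal reward $g$, Theorem \ref{identity} becomes
\[
\int_\R\big[\Vc(\lambda)-\mu(g)-\lambda^+\big]d\lambda=\frac12\sum_{k}\frac{(a_k-a_k')^2}{a_ka_k'}\,|\hat g(k)|^2 .
\]

\begin{Theorem}\label{sharp}
In this setting, let the rewards be Lipschitz and let $C_{i,j}=c$ for $i\ne j$. Then
\[
\limsup_{c\to0}\ c^{-2/3}\int_\R(\Vc-\Vc^C)\,d\lambda<\infty .
\]
If moreover $\delta\ne0$ and the rewards depend only on the first coordinate (no restriction when $n=1$), the lower limit is positive.
\end{Theorem}
\pf The first claim is Theorem \ref{integrated} with $\beta=1$. For the second, we work with the first coordinate, whose variance rate in mode $i$ is denoted by $\sigma_i^2>0$.

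\smallskip\noindent
{\bf Step 1.} It is classical \cite[Chapter 1]{K80} that $V$ is $C^2$ and that $V''=\min_i2\sigma_i^{-2}(V-\ell_i)$. By translation invariance, $V$ is Lipschitz uniformly in $\lambda$. So the functions $g_i=A_iV-\ell_i\ge0$ are Lipschitz, with a constant $\kappa>0$ independent of $\lambda$. Consider a strategy with $N$ switches before $\tau$, where $\E N<\infty$. It\^o's formula gives
\[
V(x)-J(x,\alpha)=\E\int_0^\tau g_{\alpha_r}(X^\alpha(r))\,dr+c\,\E N .
\]
Choose $\eps$ so that $\kappa\eps^3=2c\min_i\sigma_i^2$, and put $G\varphi=\frac12(\varphi(\cdot+\eps)+\varphi(\cdot-\eps))$. Define
\[
\phi_i=\min(g_i,\kappa\eps),\qquad\psi_i(x)=\sigma_i^{-2}\int_{-\eps}^\eps(\eps-|y|)\,\phi_i(x+y)\,dy .
\]
Then $0\le\psi_i\le2c$ and $\frac12\sigma_i^2\psi_i''=G\phi_i-\phi_i$. The Lipschitz bound gives $G[(g_i-\kappa\eps)^+]\le g_i$, so that
\[
Gg_i\le2g_i+\tfrac12\sigma_i^2\psi_i'' .
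\]
By It\^o's formula between the switches, the expected integral of the last term along $X^\alpha$ is at most $2c(1+\E N)$. Hence
\[
2\big(V(x)-J(x,\alpha)\big)+2c\ \ge\ \E\int_0^\tau Gg_{\alpha_r}(X^\alpha(r))\,dr\ \ge\ GV(x)-\widetilde V(x).
\]
Here $\widetilde V$ is the value without costs for the rewards $Gl_i$, and the last inequality comes from $Gg_i=A_iGV-G\ell_i$. Optimizing over $\alpha$ and integrating in $x$, we get
\[
2(\Vc-\Vc^C)+2c\ge\Vc-\mu(\widetilde V).
\]

\noindent
{\bf Step 2.} In one dimension, $u_1''$ and $u_d''$ are bounded in terms of $\max_i\sup|l_i|$. By the analogue of \eqref{ends} and Lemma \ref{dpp}(ii), there is $M$, independent of $\eps$, such that for $|\lambda|\ge M$ it is optimal to stay in an extreme mode, for both sets of rewards. For such $\lambda$, $\Vc=\mu(\widetilde V)$. We integrate over $[-M,M]$ and use \eqref{id2} twice. Since $\mu(\Psi(Gl))\le\mu(\Psi(l))$ by convexity,
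\[
2\int_\R(\Vc-\Vc^C)\,d\lambda+4Mc\ \ge\ \frac12\sum_ka_ka_k'\sin^2(k_1\eps)\,|\hat\delta(k)|^2 .
\]
As $\delta\ne0$, for small $\eps$ the right side is at least a positive multiple of $\eps^2$, and $\eps^2$ is a multiple of $c^{2/3}$.\ep

\begin{Remark}
At a fixed subsidy, the exponent $1/3$ of \cite{BJ} cannot be improved uniformly over Lipschitz rewards. Take $n=1$, $d=2$, $l_1=0$, $l_2=k^{-1}\cos kx$ and $c=\|\delta\|_\infty$, which is of order $k^{-3}$. The function $F$ is maximal at $0$ and vanishes for $|\lambda|\ge K/k$. By \eqref{id2} its integral is $a_k/(4a_k'k^2)$, so $\Vc(0)\ge1/(Kk)$. Since $|u_1-u_2|\le c$, It\^o's formula shows that it is optimal never to switch when $\lambda=0$, and so $\Vc^C(0)\le c$. The loss at $\lambda=0$ is thus of order $c^{1/3}$.
\end{Remark}

We end with the structure of the switching regions, which are the level sets of an index in the sense of Whittle \cite{W}.

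\begin{Theorem}
In the setting of this section, let $d=2$, $C=0$ and $l_1,l_2\in C^3(\T^n)$. There is a Lipschitz function $\gamma$ such that, for every $\lambda$, the minimum in the Bellman equation $\min_i(A_iV-\ell_i)=0$ is attained by mode $1$ on $\{\gamma>\lambda\}$ and by mode $2$ on $\{\gamma<\lambda\}$. For a.e. $\lambda$ these regions have finite perimeter.
\end{Theorem}
\pf For $w^h_\lambda=p_\lambda-s_1$, equation \eqref{two} reads
\[
B^h[(w_\lambda^h)^+]-A^h[(w_\lambda^h)^-]=\lambda+A^hl_2-B^hl_1 .
\]
The right side has a Lipschitz constant $\kappa$ in $x$ which does not depend on $h$. By \eqref{comp} and translation invariance, $w^h_\lambda(\cdot+y)\le w^h_{\lambda'}$ whenever $\lambda'\ge\lambda+\kappa|y|$.

By Lemma \ref{conv}, $w^h_\lambda$ converges in distributions to $w_\lambda=(AV-\ell_1)-(BV-\ell_2)$. This function is continuous, since $V$ is a $C^2$ solution of the Bellman equation \cite{BE}. So the same inequality holds everywhere for $w_\lambda$.

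For large $|\lambda|$, $V$ equals $u_1$ or $u_2+\lambda$, and $w_\lambda$ has the sign of $\lambda$. Hence $\gamma(x)=\inf\{\lambda:w_\lambda(x)\ge0\}$ is finite and $\kappa$-Lipschitz, with $w_\lambda<0$ on $\{\gamma>\lambda\}$ and $w_\lambda\ge0$ on $\{\gamma<\lambda\}$. The last claim follows from the coarea formula.\ep

\end{document}
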